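# RECOVERING THE WAVELET FROM THE NO-SIGNAL RISK OF A SHRINKAGE ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there is no signal, the pointwise risk of a blockwise shrinkage estimate oscillates in a pattern that depends on the wavelet. This article asks whether the wavelet can be read back from that pattern. For real, compactly supported, orthonormal wavelets it can, up to sign and integer shift, even if the blocks, thresholds and noise level are unknown. Each unit piece of the scaling function is a finite linear combination of dyadic magnifications of the risk curve, and risk curves of different wavelets coincide only on a null set. Given a bound $N$ on the support length and a bound on the finest scale, linear algebra recovers the filter with probability one from $O(N^4)$ exact risk values at randomized points. Except in the Haar case, the whole curve also determines the risk of every coefficient. Identification of the wavelet fails for Schwartz wavelets on the line.

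*Key words and phrases:* Blockwise shrinkage, identifiability, inverse problem, pointwise risk, refinement equation, wavelet filter.

## 1. Introduction

Blockwise shrinkage is a standard method of adaptive series estimation; see Efromovich and Pinsker (1984), Hall *et al.* (1998) and Cai (1999). Efromovich (2004) proposed to examine such estimates on pure noise. His bounds on the integrated risk do not involve the wavelet $\psi$, but his pointwise bounds do, through the function

$$\Psi(x)=\sum_{k\in\mathbb Z}\psi^2(x-k). \tag{1.1}$$

In Remark 2.1 of that article he notes that $\Psi\equiv1$ for the Haar basis, plots the function for other bases, and asks whether it is separated from zero. The plots suggest an inverse question. Does such a curve determine the basis that produced it, and if so, how is the basis computed?

Let us fix the setting. A scaling function $\phi\in L_2(\mathbb R)$ is real and compactly supported, has orthonormal integer translates and integral one, and satisfies a finite refinement equation. After an integer shift it is supported on $[0,N]$ with $N$ odd, and

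$$\phi(x)=\sum_{k=0}^Nc_k\phi(2x-k),\qquad \psi(x)=\sum_{k=0}^Nd_k\phi(2x-k), \tag{1.2}$$

where $c_0c_N\ne0$ and $d_k=(-1)^kc_{N-k}$. The polynomial $c(z)=\sum c_kz^k$ is called the filter. It satisfies

$$c(1)=2,\qquad c(z)c(1/z)+c(-z)c(-1/z)=4, \tag{1.3}$$

and it determines $\phi$ and $\psi$; see Daubechies (1992). The Haar basis is the case $N=1$. No smoothness is assumed, and equalities of functions hold almost everywhere unless stated otherwise.

Consider the periodized basis on $[0,1]$ with scales $j_0\le j\le J$, where $2^{j_0}\ge N$. In the no-signal setting the empirical wavelet coefficients are independent $\mathcal N(0,v/n)$ variables. The Efromovich–Pinsker (EP), James–Stein and Stein rules obtain an estimate $\check\theta_{j,k}$ by multiplying an empirical coefficient by a bounded function of the squares in its block. By sign symmetry these estimates are uncorrelated. Hence the mean squared error at $x$ of the estimated wavelet component is

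$$r(x)=\sum_{j=j_0}^J\sum_{k\in\mathbb Z}a_{j,k}\,2^j\psi^2(2^jx-k),\qquad a_{j,k+2^j}=a_{j,k}>0, \tag{1.4}$$

with $a_{j,k}=E\check\theta_{j,k}^2$. We call any function of the form (1.4) with $0\le j_0\le J$ a *risk curve* of the filter $c$. This also covers hard and soft thresholding, projection estimates, and $\Psi$ itself.

The aim of this article is to recover $c$ from $r$ without knowing the weights $a_{j,k}$. Section 2 states the results, Section 3 discusses them and the related literature, and Section 4 works out an example. All proofs are in the Appendix.

## 2. Inversion of the risk curve

We first settle the positivity question. Let $s_*$ be the least singular value of the two matrices $U_\epsilon=(d_{2k+\epsilon-l})_{k,l=0}^{N-1}$, $\epsilon=0,1$.

**THEOREM 2.1.** *We have $s_*>0$ and $\Psi\ge s_*^2/N$ almost everywhere. If $\psi$ is continuous, the inequality holds everywhere.*

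Now we turn to the inverse problem. Call a dyadic interval $[l2^{-m},(l+1)2^{-m}]$ *fine* if $m>J$. Choose one, and set $h(y)=r((l+y)2^{-m})$ for $y\in[0,1]$. Introduce the zoom operators

$$(S_0h)(y)=h(y/2),\qquad (S_1h)(y)=h((y+1)/2).$$

A linear space of functions on $[0,1]$ is called *invariant* if $S_0$ and $S_1$ map it into itself. Let $\mathcal H$ be the smallest invariant space containing $h$. It is built from the risk curve alone. The space we wish to find is

$$V=\operatorname{span}\{\phi(y),\phi(y+1),\dots,\phi(y+N-1)\},\qquad y\in[0,1].$$

Write $\varphi$ for the restriction of $\phi$ to $[0,1]$. When the zooms are invertible on $\mathcal H$, put

$$\mathcal A=S_1S_0^{-1},\qquad \mathcal B=(S_0^{-1}S_1)^2. \tag{2.1}$$

On polynomials, $\mathcal A$ is the shift by one and $\mathcal B$ is the shift by one half applied twice, so the two agree. Their disagreement on other functions reveals the wavelet.

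**THEOREM 2.2.** *For every risk curve and every fine interval, the following assertions hold.*

(i) *The dimension of $\mathcal H$ is at most $N(N+1)/2$, both zooms are invertible on $\mathcal H$, and $V\subset\mathcal H$.*

(ii) *The function $h$ is a polynomial if and only if the basis is Haar.*

(iii) *If the basis is not Haar, then $V$ is the smallest invariant subspace of $\mathcal H$ containing a function that is not a polynomial. Moreover, $(\mathcal A-\mathcal B)V=\mathbb R\varphi$, and the monic polynomial $\pi$ of least degree with $\pi(\mathcal A)\varphi=0$ is*

$$\pi(z)=c_0^{-1}\sum_{k=0}^N(-1)^kc_kz^{N-k}. \tag{2.2}$$

Together with $c(1)=2$, formula (2.2) gives the filter. Note that the risk is quadratic in $\phi$, while by (i) each piece of $\phi$ is a *linear* combination of zooms of the risk.

**COROLLARY 2.1.** *If two risk curves coincide on a set of positive measure, then they have the same filter. Their support lengths, scales and weights need not be assumed equal. If a risk curve coincides with a polynomial on a set of positive measure, then the basis is Haar.*

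Finitely many values are enough.

**THEOREM 2.3.** *Let $\bar N$ be a known odd upper bound on $N$, and set $D=\bar N(\bar N+1)/2$.*

(i) *Suppose that a fine interval is known. There is a procedure that draws $D$ independent uniform points, reads at most $D(2D+1)$ exact values of $r$, and returns the filter with probability one. It uses only arithmetic operations and tests for zero.*

(ii) *For almost every $(x_1,\dots,x_{\bar N})\in[0,1]^{\bar N}$, the map $\phi\mapsto(\Psi(x_1),\dots,\Psi(x_{\bar N}))$ is one-to-one on the set of all continuous scaling functions with $N\le\bar N$.*

The complete curve also determines the weights. Set $a_{j,k}=0$ at unused scales.

**THEOREM 2.4.** *If two risk curves coincide almost everywhere on $[0,1]$ and their common basis is not Haar, then all their weights $a_{j,k}$ coincide.*

*Remark* 2.1. The exception is necessary, because normalized Haar wavelets satisfy $2\psi_{j,k}^2=\psi_{j+1,2k}^2+\psi_{j+1,2k+1}^2$.

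Finally, rapid decay cannot replace compact support.

**THEOREM 2.5.** *There is a continuum of distinct multiresolution analyses of $L_2(\mathbb R)$ whose orthonormal wavelets are real Schwartz functions and satisfy $\Psi\equiv1$.*

## 3. Discussion of results

### 3.1 *Blockwise estimates*

Suppose that block lengths and thresholds are constant within each scale. Then $r(x)=\sum_ja_j2^j\Psi(2^jx)$, and Theorem 2.1 gives

$$r(x)\ge N^{-1}s_*^2\int_0^1r(t)\,dt .$$

In particular, the positivity assumption made after Remark 2.1 of Efromovich (2004) holds for every continuous compactly supported orthonormal wavelet.

For a block of length $L$, the weights of the EP rule with threshold $\lambda^2$ and of the Stein rule with threshold $\mu$ are, respectively,

$$\frac v{nL}E\frac{(\chi_L^2-L)^2I(\chi_L^2>(1+\lambda^2)L)}{\chi_L^2},\qquad \frac v{nL}E\frac{(\chi_L^2-(1+\mu)L)_+^2}{\chi_L^2};$$

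see the Appendix of that article. They decrease strictly in $\lambda^2\ge0$ and $\mu\ge-1$. Suppose that the type of rule, the blocks and $v/n$ are known, and that the basis is not Haar. Then Corollary 2.1 and Theorem 2.4 show that the no-signal risk curve determines the wavelet and all thresholds. It therefore determines the estimate, and hence its risk at every signal.

### 3.2 *A closed formula*

Put $\delta=c_N/c_0$ and $\mathcal R=\mathcal B\mathcal A^{-1}$. For a basis other than Haar, the Appendix shows that

$$(\mathcal R-\delta I)(\mathcal R-I)h=\kappa\,\delta(1+\delta)\,\varphi^2\quad\text{for some }\kappa>0. \tag{3.1}$$

Thus, when $c_0+c_N\neq0$, a quadratic polynomial in $\mathcal R$ turns any risk curve into a nonzero multiple of $\varphi^2$. Theorem 2.2 does not need this restriction.

### 3.3 *Earlier work*

The companion function $\sum_k\phi^2(x-k)$ appears in the theory of confidence bands. Its maxima are studied for particular families by Giné and Nickl (2010), Giné *et al.* (2011) and Bull (2013). Rible and Seuret (2026) numerically check a related hypothesis on the zeros of Daubechies wavelets. In these works the wavelet is given. We have not found the inverse problem in the literature.

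The two matrices used in the proofs are those of Daubechies and Lagarias (1992). Their invertibility and invariant subspaces belong to the theory of local linear independence; see Meyer (1991), Lemarié-Rieusset and Malgouyres (1991), Dobrić *et al.* (2000) and Protasov (2007). Lemma A.1 is included for completeness, and Theorem 2.1 is an easy consequence of these ideas.

The closest nonlinear result known to us is the theorem of Feng and Käenmäki (2018) that a compact algebraic surface contains no nontrivial self-affine set. It can be used to exclude a constant $\Psi$ for a continuous scaling function. It does not compare two wavelets or recover either of them.

Several techniques are borrowed. Companion matrices with a rank-one difference are familiar from Beukers and Heckman (1989). Finding translations in an algebraic group follows the pattern of Kolchin (1968). Computing matrices from function values is standard for rational series (Berstel and Reutenauer (2011)). The dimension argument in Theorem 2.3(ii) follows Sontag (2002).

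### 3.4 *Limitations*

The results concern exact values of (1.4). No bound on the sensitivity of the inversion to errors is claimed, and risks computed from a finite discrete wavelet transform are not covered. Theorem 2.5 concerns the unperiodized function (1.1).

## 4. An example

Consider the Daubechies filter with $N=3$, for which $c_0=(1+\sqrt3)/4$, $c_3=(1-\sqrt3)/4$ and $\delta=\sqrt3-2$. On $[0,1]$,

$$\phi(y+1)=y+2c_0-2\varphi(y),\qquad \phi(y+2)=\varphi(y)-y+2c_3,$$

so $V=\operatorname{span}\{1,y,\varphi\}$. The refinement equation gives $S_0\varphi=c_0\varphi$ and $S_1\varphi=c_3\varphi+c_0(y+2c_0)$. Therefore

$$\mathcal A\varphi=\delta\varphi+y+2c_0,\qquad \mathcal B\varphi=\delta^2\varphi+y+2c_0 .$$

The polynomial terms cancel in $\mathcal A-\mathcal B$, leaving a multiple of $\varphi$. The polynomial in (2.2) is

$$\pi(z)=(z-1)^2(z-\delta)=z^3-\sqrt3z^2+(2\sqrt3-3)z+2-\sqrt3 .$$

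After normalization it returns the filter $(1+\sqrt3,\,3+\sqrt3,\,3-\sqrt3,\,1-\sqrt3)/4$.

Here $h(y)=\Psi(y/2)$ is a quadratic polynomial in $y$ and $\varphi$, with coefficient $(42-3\sqrt3)/4$ at $\varphi^2$. The operator $\mathcal R$ fixes $y$ and replaces $\varphi$ by $\delta\varphi$. Hence the left side of (3.1) retains only the $\varphi^2$ term.

## 5. Conclusion

For given scales, blocks and thresholds, the integrated no-signal risk is the same in every wavelet basis. The pointwise risk, even on an arbitrarily short interval, identifies a real compactly supported orthonormal basis. The filter is found by magnifying the risk curve and comparing two formal ways of shifting it by one unit.

## Appendix: Proofs

Let $\mathcal P$ be the space of complex polynomials $f(z)=\sum f_kz^k$ of degree less than $N$. Define $T_0,T_1:\mathcal P\to\mathcal P$ by

$$c(z)f(z)=(T_0f)(z^2)+z(T_1f)(z^2). \tag{A.1}$$

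The same formula with $d(z)=\sum d_kz^k$ defines $U_0,U_1$. Put $\tau_\epsilon x=(x+\epsilon)/2$ and $u(x)=\sum_{k=0}^{N-1}\phi(x+k)z^k$ for $x\in[0,1]$. Then (1.2) reads

$$u(\tau_\epsilon x)=T_\epsilon u(x),\qquad \sum_k\psi(\tau_\epsilon x+k)z^k=U_\epsilon u(x). \tag{A.2}$$

Set $g(z)=c(-z)$, and define $C$ by $C(z^2)=c(z)g(z)$. By (1.3), $c$ and $g$ are coprime and $g$ has a zero of some order $p\ge1$ at $1$. The polynomial $C$ has degree $N$ and a zero of the same order at $1$. Let

$$W=\{f\in\mathcal P:(z-1)^p\mid f\}.$$

We have $W=0$ only for the Haar basis. Indeed, $p=N$ makes all $c_k$ positive, while (1.3) requires $c_0c_{N-1}+c_1c_N=0$ for $N\ge3$. Finally, $\Lambda(t)=\int\phi(y)e^{ty}dy$ satisfies $\Lambda(2t)=c(e^t)\Lambda(t)/2$.

**LEMMA A.1.** (a) *The maps $T_\epsilon$ and $U_\epsilon$ are invertible.*

(b) *The maps $A=T_0^{-1}T_1$ and $B=(T_1T_0^{-1})^2=T_0A^2T_0^{-1}$ are given by*

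$$Af=\frac{f-f(0)g/g(0)}z,\qquad Bf=\frac{f-f(0)C/C(0)}z. \tag{A.3}$$

*Thus $(A-B)f=f(0)\rho$ with a real $\rho\in W$. If $W\ne0$, then $\rho\ne0$.*

(c) *The space $W$ is stable under $T_0,T_1$. Every nonzero stable subspace has the form $\{f:(z-1)^k\mid f\}$ with $0\le k\le p$, and so contains $W$.*

PROOF. By (A.1),

$$2z^\epsilon(T_\epsilon f)(z^2)=c(z)f(z)+(-1)^\epsilon g(z)f(-z). \tag{A.4}$$

If $T_\epsilon f=0$, then $g$ divides $f$, so $f=0$. The polynomial $d(z)=-z^Ng(1/z)$ is coprime to $d(-z)$, so the same argument applies to $U_\epsilon$. Identity (A.4) also shows that $W$ is stable.

Put $a=f(0)/g(0)$ and $\tilde f=(f-ag)/z$. Then

$$c(z)\tilde f(z)=(T_1f)(z^2)+z^{-1}(T_0f-aC)(z^2).$$

The even part gives $\tilde f=Af$. The odd part gives $BT_0f=T_1Af=(T_0f-aC)/z$. This proves (A.3), and $\rho=(C/C(0)-g/g(0))/z\in W$.

Next we recall Cohen's cycle condition: squaring cannot permute a nonempty set $Z$ of zeros of $g$ with $1\notin Z$. Such a set would consist of roots of unity. Take $e^{\mathrm i\xi}\in Z$ and $l\in\mathbb Z$. The points $z_j=\exp(\mathrm i(\xi+2\pi l)/2^j)$ tend to $1$, so there is a first $j$ with $z_j\notin Z$. Then $-z_j\in Z$, whence $c(z_j)=0$ and $\Lambda(\mathrm i(\xi+2\pi l))=0$. As $l$ is arbitrary, this contradicts the orthonormality identity $\sum_l|\Lambda(\mathrm i(\xi+2\pi l))|^2=1$, which holds at every $\xi$ because $\phi$ has compact support.

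By (A.3), $A^{-1}$ and $B^{-1}$ are multiplication by $z$ modulo $g$ and modulo $C$. A nonzero stable subspace $Y$ is stable under both. It therefore consists of the multiples of its monic element $e$ of least degree, and $e$ divides both $g$ and $C$. On $\mathcal P/Y$ both maps have characteristic polynomial $e$, and $B^{-1}$ is similar to $A^{-2}$. Thus squaring permutes the zeros of $e$, so $e=(z-1)^k$.

Likewise, $\rho=0$ would make $A$ similar to $A^2$. Squaring would then permute the zeros of $g$, which forces $p=N$. ∎

Define

$$X(x)=\{f\in\mathcal P:\ e^{tx}f(e^t)=\Lambda(t)+O(t^p)\text{ as }t\to0\},$$

and let $X=\{(x,f):x\in\mathbb C,\ f\in X(x)\}$. Each fibre is a coset $X(x)=s(x)+W$, where $s(x)$ is its unique element of degree less than $p$. The coefficients of $s(x)$ are polynomials in $x$, and $f(1)=1$ on $X$.

We have $u(x)\in X(x)$ for almost every $x$. This is the usual polynomial reproduction property. Indeed, the functional equation shows that $\Lambda$ vanishes to order at least $p$ at $2\pi\mathrm il$ for every integer $l\ne0$. Comparing Fourier coefficients gives $\sum_k(x+k)^m\phi(x+k)=\Lambda^{(m)}(0)$ for $m<p$.

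For $f\in X(x)$, identity (A.4) yields $e^{t(x+\epsilon)}(T_\epsilon f)(e^{2t})=\Lambda(2t)+O(t^p)$. Hence $\gamma_\epsilon=(\tau_\epsilon,T_\epsilon)$ maps $X$ bijectively onto itself. The span of the fibres is stable, so it equals $\mathcal P$ by Lemma A.1(c).

Let $G$ be the Zariski closure in $\mathrm{Aff}(\mathbb C)\times GL(\mathcal P)$ of the group generated by $\gamma_0,\gamma_1$. It preserves $X$ and $W$. We also write $A,B$ for the elements $\gamma_0^{-1}\gamma_1$ and $(\gamma_1\gamma_0^{-1})^2$ of $G$. Both act on the first coordinate as $x\mapsto x+1$.

We use two standard facts (see Milne (2017)). First, if a complex linear algebraic group has a faithful completely reducible representation, then all its rational representations are completely reducible. Second, an irreducible representation is completely reducible on restriction to a normal subgroup.

**LEMMA A.2.** *Let $W\neq0$. Then $G$ contains:*

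(a) *an element $\sigma$ that is the identity on $W$ and sends $x$ to $x+t$ for some $t\neq0$;*

(b) *for every $w\in W$, an element acting on $X$ as $(x,f)\mapsto(x,f+w)$.*

PROOF. By Lemma A.1(c), $W$ is irreducible. Let $G_1$ and $H$ be the kernels of the actions of $G$ on $W$ and on $x$, respectively.

(a) Suppose that $G_1\subset H$. Then the representation on $\operatorname{span}\{1,x\}$ factors through $G/G_1$, which acts faithfully and irreducibly on $W$. That representation is therefore completely reducible. This gives a common fixed point of $\tau_0$ and $\tau_1$, which is impossible. So some element of $G_1$ moves $x$. Either it or its commutator with $A$ is the required $\sigma$.

(b) Put $K=G_1\cap H$. Each element of $K$ acts on $X$ as $(x,f)\mapsto(x,f+m(x))$, where $m:\mathbb C\to W$ is a polynomial of bounded degree. It is determined by $m$, because the fibres span $\mathcal P$. The set $\mathcal M$ of these maps $m$ is a Zariski closed additive group, and hence a vector space.

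Suppose that $\mathcal M=0$. Then $H$ acts faithfully and completely reducibly on $W$, so $\mathcal P$ is a completely reducible $H$-module. The group $H$ preserves every fibre, so it acts trivially on $\mathcal P/W\ne0$. It therefore has nonzero fixed vectors in $\mathcal P$. Since $H$ is normal, its fixed vectors form a $G$-stable subspace, which contains $W$ by Lemma A.1(c). But $A^{-1}B\in H$ moves $(z-1)^p\in W$, because $\rho\ne0$. Thus $\mathcal M\ne0$.

Conjugation by $\gamma\in G$ replaces $m(x)$ by $\gamma m(\gamma^{-1}x)$. In particular, $\sigma$ replaces it by $m(x-t)$. Taking repeated differences, we find a nonzero constant map in $\mathcal M$. The constant maps in $\mathcal M$ form a $G$-stable subspace of $W$, so they fill $W$. ∎

Let $\mathcal E$ consist of the restrictions to $X$ of the functions $q(f)+a(x)$, where $q$ is a quadratic form and $a$ is a polynomial. It includes all linear forms in $f$, since $f(1)=1$ on $X$. It is an increasing union of finite-dimensional rational $G$-modules. Consequently, a subspace of $\mathcal E$ stable under composition with $\gamma_0,\gamma_1$ is stable under their inverses, and then under all of $G$.

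**LEMMA A.3.** *If such a subspace $\mathcal Y$ contains a function that is not a polynomial in $x$ alone, then it contains all linear forms in $f$.*

PROOF. The assumption implies $W\neq0$. Use the coordinates $f=s(x)+w$, $w\in W$. Some $P\in\mathcal Y$ has degree one or two in $w$. In the second case, a difference along a suitable translation from Lemma A.2(b) has degree exactly one. So we may take $P=\ell_x(w)+a(x)$, where the linear form $\ell_x$ is a nonzero polynomial in $x$.

Passing to $P\circ\sigma-P$ replaces $\ell_x$ by $\ell_{x+t}-\ell_x$ and changes $a$. After finitely many such steps, $\ell_x$ is nonzero and independent of $x$. Thus $\mathcal Y$ contains a function $P=\ell(f)+a(x)$, where $\ell$ is a linear form on $\mathcal P$ that does not vanish on $W$.

The orbit of $\rho$ spans $W$, so after composing with an element of $G$ we may assume $\ell(\rho)\ne0$. Then

$$P\circ A-P\circ B=\ell(\rho)f(0),$$

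and the form $f(0)$ belongs to $\mathcal Y$. By (A.3),

$$(A^kf)(0)=f_k+\text{a linear combination of }f_0,\dots,f_{k-1},\qquad 0\le k<N. \tag{A.5}$$

These $N$ forms span all linear forms. ∎

**LEMMA A.4.** *Let $\mathcal F$ be a finite-dimensional invariant space of measurable functions on which both zooms are invertible. Then each nonzero element of $\mathcal F$ vanishes only on a null set.*

PROOF. By the reverse Fatou lemma, the measure of the zero set is upper semicontinuous on the unit sphere of $\mathcal F$. Its maximum there is therefore some $\beta<1$. Zooms of a nonzero element are nonzero, so its zero set occupies at most a fraction $\beta$ of every dyadic interval. The Lebesgue density theorem finishes the proof. ∎

PROOF OF THEOREM 2.1. Lemma A.1(a) gives $s_*>0$. The $N$ coefficients of $u(x)$ sum to one, so (A.2) gives $\Psi(\tau_\epsilon x)=\|U_\epsilon u(x)\|^2\ge s_*^2/N$. For continuous $\psi$ the inequality extends to every point. ∎

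PROOF OF THEOREM 2.2. We may complexify all spaces. For $P\in\mathcal E$ set $P^\sharp(x)=P(x,u(x))$. By (A.2),

$$S_\epsilon P^\sharp=(P\circ\gamma_\epsilon)^\sharp. \tag{A.6}$$

The kernel of $P\mapsto P^\sharp$ is stable under $\gamma_0,\gamma_1$ and does not contain the form $f(1)$. By Lemma A.3 it consists of polynomials in $x$, so it is zero. We can therefore identify $\mathcal E$ with its image. The linear forms correspond to $V$, and $\dim V=N$ because the fibres span $\mathcal P$.

Take a fine interval of length $2^{-m}$. By (A.2), the $N$ relevant translates of $\psi$ at scale $j$ are the coefficients of $U_{\epsilon_1}T_{\epsilon_2}\cdots T_{\epsilon_{m-j}}u(y)$, for suitable digits $\epsilon_i$. This matrix product is invertible and the weights are positive. Hence $h=q^\sharp$ for a real positive definite quadratic form $q$.

All elements of $\mathcal H$ come from quadratic forms, which bounds its dimension. By (A.6) the zooms are injective on $\mathcal H$, and so invertible. For the Haar basis, $h$ is a positive constant and $\mathcal H=V$. Otherwise $q$ is nonconstant on the fibres, since $q((z-1)^p)>0$. So $h$ is not a polynomial, and Lemma A.3 gives $V\subset\mathcal H$. This proves (i) and (ii).

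Now let the basis not be Haar. The form $f(0)$ is nonconstant on the fibres, so $\varphi$ is not a polynomial. The space $V$ is invariant, and Lemma A.3 shows that it is the smallest space described in (iii).

Correspondence (A.6) reverses the order of products, so $\mathcal A$ and $\mathcal B$ are composition with $A$ and $B$. For a linear form $\ell$ we get $(\mathcal A-\mathcal B)\ell^\sharp=\ell(\rho)\varphi$. By (A.5), $\varphi$ is a cyclic vector of $\mathcal A$ on $V$. Hence $\pi$ is the characteristic polynomial of $A$, which is $z^Ng(1/z)/g(0)$. This is (2.2). ∎

PROOF OF COROLLARY 2.1. Choose an interval that is fine for both curves and on which they agree with positive measure. The zooms are surjective on $\mathcal H_1+\mathcal H_2$, and hence invertible. Lemma A.4 gives $h_1=h_2$, and Theorem 2.2 gives equality of the filters. For the second assertion, replace $\mathcal H_2$ by the polynomials of bounded degree and use Theorem 2.2(ii). ∎

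PROOF OF (3.1). The operator $\mathcal R$ is composition with $R=A^{-1}B$. We have $Rf=f+f(0)\omega$, where $\omega=-A^{-1}\rho$ is real and nonzero. Also $1+\omega(0)=\det R=\det A=\delta$. With $q(\cdot,\cdot)$ denoting the bilinear form of $q$,

$$q(Rf)-q(f)=f(0)\ell(f),\qquad \ell(f)=2q(\omega,f)+q(\omega)f(0).$$

Composing $f(0)\ell(f)$ with $R$ gives $\delta f(0)[\ell(f)+\ell(\omega)f(0)]$, and $\ell(\omega)=(1+\delta)q(\omega)$. Thus (3.1) holds with $\kappa=q(\omega)$. ∎

PROOF OF THEOREM 2.3. (i) Draw independent uniform points $y_1,\dots,y_D$. Evaluation at these points is almost surely injective on $\mathcal H$. Indeed, by Lemma A.4 each new point almost surely lowers the dimension of a nonzero kernel. The choice of representatives is immaterial, since $h$ has only countably many zooms. The procedure has four steps.

1. Retain $h$. For each retained function, evaluate its two zooms at $y_1,\dots,y_D$. Retain a zoom if its vector of values is independent of those already retained. At most $2D+1$ functions are evaluated. This yields a basis of $\mathcal H$ and the matrices of $S_0,S_1$.

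2. Start from $\mathcal K=\ker(\mathcal A-\mathcal B)$, and replace $\mathcal K$ by $\mathcal K\cap S_0^{-1}\mathcal K\cap S_1^{-1}\mathcal K$ until it stabilizes. The result $\mathcal H_0$ is the largest invariant subspace on which $\mathcal A=\mathcal B$. By Theorem 2.2, it is the space of polynomials in $\mathcal H$. If $\mathcal H_0=\mathcal H$, return the Haar filter.

3. Otherwise $(V+\mathcal H_0)/\mathcal H_0$ is the unique minimal nonzero invariant subspace of $\mathcal H/\mathcal H_0$. Compute the unital algebra $\mathfrak A$ generated by the zooms on this quotient. By Dickson's criterion, its radical is $\{a\in\mathfrak A:\operatorname{tr}(ab)=0\text{ for all }b\in\mathfrak A\}$. The vectors annihilated by the radical form the sum of all minimal nonzero invariant subspaces. Solving these linear equations therefore gives $V+\mathcal H_0$.

4. Apply $\mathcal A-\mathcal B$ to $V+\mathcal H_0$ to obtain $\mathbb R\varphi$. Find the first linear dependence among $\varphi,\mathcal A\varphi,\mathcal A^2\varphi,\dots$, and use (2.2) with $c(1)=2$.

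(ii) Consider real polynomials $c$ of odd degree $N\le\bar N$ with $c_0\neq0$ that satisfy (1.3). Call $c$ *contracting* if, for some $j$, all products of $j$ matrices $T_\epsilon$ have norm less than one on $Y=\{f:f(1)=0\}$.

The filter of a continuous $\phi$ is contracting. Indeed, the differences $u(x)-u(0)$ span $Y$, and by (A.2) and uniform continuity their images under long products tend uniformly to zero.

The contraction condition is open among complex filters with $c(1)=2$ and $c(-1)=0$, all of which preserve $f(1)$. Let $\epsilon_1,\epsilon_2,\dots$ be the binary digits of $x$. On this open set, the vectors $T_{\epsilon_1}\cdots T_{\epsilon_j}1$ converge geometrically, uniformly in $x$ and locally uniformly in $c$. They represent the iterates of the refinement operator on the indicator of $[0,1)$. For a real $c$ satisfying (1.3), every iterate has orthonormal translates and integral one, so the limit is a scaling function. For continuous $\phi$ it equals $u(x)$ at every $x$. Consequently $\Psi_c(x)$ is analytic in $c$ and jointly Borel measurable.

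The real solutions of (1.3) of degree at most $N$ are parametrized by $(N-1)/2$ angles, through the lattice factorization (Vaidyanathan (1993)). Thus the pairs $(c,c')$ of distinct contracting filters form finitely many relatively open subsets of real algebraic sets of dimension at most $\bar N-1$. They are therefore a countable union of connected analytic manifolds of at most that dimension.

Choose one pair in each manifold. By Corollary 2.1, almost every $x_1$ separates all the chosen pairs. Then $\Psi_c(x_1)-\Psi_{c'}(x_1)$ is a nonzero analytic function on each manifold. Its zero set is covered by countably many connected analytic submanifolds of lower dimension: at a zero of order $k$, some derivative of order $k-1$ vanishes and has nonzero gradient. In dimension zero, the zero set is empty.

Repeat the argument with $x_2,\dots,x_{\bar N}$. After $\bar N$ steps no pair remains. The set of tuples that fail to separate some pair is the projection of a Borel set, so it is Lebesgue measurable. By Fubini's theorem it is null. ∎

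PROOF OF THEOREM 2.4. Let $b_{j,k}$ be the differences of the weights, and suppose that they are not all zero. With $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, periodicity gives $\sum b_{j,k}\psi_{j,k}^2=0$ on $\mathbb R$. Dilate and relabel so that the finest scale with a nonzero difference is $j=-1$. Then $\psi_{j,k}=\sum_le_l^{j,k}\phi(\cdot-l)$, where the sequences $e^{j,k}$ are finitely supported and orthonormal. Define the banded symmetric matrix

$$M_{il}=\sum_{j,k}b_{j,k}e_i^{j,k}e_l^{j,k},\qquad\text{so that}\qquad Me^{j,k}=b_{j,k}e^{j,k}.$$

On $[m,m+1]$ the assumed identity says that $Q^\sharp=0$, where $Q(f)=\sum_{k,l}M_{m-k,m-l}f_kf_l$. Hence $Q$ vanishes on $X$. The fibres are cosets of $W$ and span $\mathcal P$, so $Q(f,w)=0$ for all $f\in\mathcal P$ and $w\in W$. In other words, if a sequence $w$ is supported on $N$ consecutive integers and has $p$ vanishing moments, then $Mw$ vanishes on those integers.

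Write $d=d'+d''$ with $d'(z)=d_0(1-z)^p$. Both terms have $p$ vanishing moments. Since $p<N$, their coefficients are supported on $\{0,\dots,N-1\}$ and $\{1,\dots,N\}$, respectively. As $e_l^{-1,k}=2^{-1/2}d_{l-2k}$, it follows that

$$b_{-1,k}\,d_i=0\qquad\text{for all }k\text{ and }1\le i\le N-1.$$

One of these $d_i$ is nonzero, since otherwise $g=1-z^N$ with odd $N\ge3$, contrary to the cycle condition. Thus all $b_{-1,k}$ vanish, a contradiction. ∎

PROOF OF THEOREM 2.5. Let $\beta\ge0$ be a Meyer window: it is smooth and even, equals one on $[-1/3,1/3]$, vanishes outside $[-2/3,2/3]$, and satisfies $\beta^2(\xi)+\beta^2(1-\xi)=1$ on $[0,1]$. Let $\nu$ be a real zero of the Bessel function $J_0$. For $\xi\ge0$ put

$$\eta(\xi)=\frac{\int_0^\xi\beta(t)\beta(1-t)\,dt}{\int_0^1\beta(t)\beta(1-t)\,dt},\qquad \vartheta(\xi)=\frac\nu2\bigl(1-\cos2\pi\eta(\xi)\bigr),$$

and extend $\vartheta$ to an odd function. Define $\phi$ by

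$$\hat\phi(\xi)=\int\phi(x)e^{-2\pi\mathrm i\xi x}dx=\beta(\xi)e^{\mathrm i\vartheta(\xi)}.$$

This is a real Schwartz function with orthonormal translates, and $\hat\phi(2\xi)=\hat\phi(\xi)\sum_l\hat\phi(2\xi+2l)$. It therefore generates a multiresolution analysis with a real Schwartz wavelet.

The $l$-th Fourier coefficient of $\Phi(x)=\sum_k\phi^2(x-k)$ is $\int\hat\phi(\xi)\hat\phi(l-\xi)d\xi$. It equals one for $l=0$ and vanishes for $|l|\ge2$. Since $\vartheta(1-\xi)=\vartheta(\xi)$ on $[0,1]$, the coefficient for $l=1$ is proportional to

$$\int_0^1e^{\mathrm i\nu(1-\cos2\pi\eta)}d\eta=e^{\mathrm i\nu}J_0(\nu)=0.$$

As $\Phi$ is real, $\Phi\equiv1$. Comparing the diagonals of the projection kernels at two consecutive scales gives $\Psi(x)=2\Phi(2x)-\Phi(x)=1$. A multiresolution analysis determines $|\hat\phi|$, so different windows give different analyses. ∎
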